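# A computational characterization of the Gaussian copula for mixed data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the families of copulas that are indexed by all positive definite correlation matrices and are closed under margins. Suppose that uncorrelated blocks are independent, and that a pair becomes comonotone when its coefficient tends to one. Then either the family is Gaussian, up to an entrywise transformation of its parameter, or it is NP-hard to approximate the probability of a vector of $d$ binary variables within a factor $e^{cd}$, for some $c>0$. No density or smoothness is assumed. Without the independence assumption, the first alternative becomes a mixture of Gaussian copulas. Under both assumptions, no family has rectangle probabilities computable to $N$ digits in time polynomial in $N$ and in the input size, unless P = NP. The hardness results concern the worst case. They rest on a representation of every margin-closed family indexed by correlation matrices in terms of a latent class and latent Gaussian vectors.

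**Keywords.** Closure under margins, Gaussian copula, Hardness of approximation, Mixed data, Mixture models.

**MSC** 62H05, 62H30, 60G09, 68Q17.

## 1 Introduction

Clustering continuous, integer and ordinal variables with a finite mixture requires a multivariate distribution for each class. Marbac, Biernacki and Vandewalle [MBV14] build it from a Gaussian copula. Their model keeps the usual one-dimensional margins, gives one coefficient to each pair of variables, and contains the locally independent model. Its drawback is that the likelihood of $d$ discrete variables is an integral of dimension $d$.

One would like a copula with the same qualities and a simpler likelihood, or at least a choice among copulas of comparable cost. Such requirements are listed by Joe [Joe97] and Nikoloulopoulos [Nik13]. Three main approaches meet them in part.

The *factor copulas* [NJ15] reduce the likelihood to an integral of low dimension. In exchange, they no longer have a free coefficient for each pair.

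The *discrete vines* [PCJ12] have one parameter per pair and a likelihood of polynomial cost. However, most of their parameters describe conditional dependence, and the family is in general not closed under margins.

The *latent Gaussian constructions* keep a correlation matrix as parameter and transform one or several Gaussian vectors. They include the Student, chi-square [Bár06] and Hüsler–Reiss [HR89] copulas, and the correlated gamma frailties [HS03]. For the Gaussian copula itself, the likelihood is a log-concave integral, which can be approximated in randomized polynomial time [LV06].

This paper shows that the Gaussian choice is forced by the requirements. We consider all families that are indexed by the positive definite correlation matrices of every size and are closed under margins. We prove four results about them.

1. Every such family is a latent Gaussian construction (Theorem 2.4).
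2. For binary data, the likelihood is NP-hard to approximate within an exponential factor, unless in each latent class the success probability is a monotone function of a single Gaussian score (Theorem 3.3).
3. A copula family with a comonotone limit that avoids this hardness is a mixture of Gaussian copulas. If uncorrelated blocks are independent, it is a single Gaussian copula (Theorem 3.4).
4. With a comonotone limit and independent blocks, no copula family has a discrete likelihood computable to high precision in polynomial time, unless P = NP (Theorem 3.6).

The first result is a relative of Kallenberg's representation of rotatable random functionals [Kal95]. We derive it from the Aldous–Hoover theorem and a limit theorem of the type of Janson and Nowicki [JN91].

The closest hardness results concern one specific Gaussian integral, the permanent of a positive semidefinite matrix. Meiburg [Mei23] proved that it is hard to approximate, and Ebrahimnejad, Nagda and Oveis Gharan [ENO24] obtained an exponential factor. Like the latter, we use the subspace reduction of [GRSW16, BRS15]. The new difficulty is that our integrand is an arbitrary measurable function of infinitely many Gaussian vectors, whose covariances depend nonlinearly on the parameter. For the usual Gaussian copula, the fourth result already follows from the hardness of counting linear extensions [BW91].

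Section 2 defines the families and gives their latent structure. Section 3 states the results on the likelihood. Section 4 applies them to known copulas and to nominal variables, and Section 5 discusses their limits. The proofs are in Appendices A to D.

## 2 Pairwise models

### 2.1 Closure under margins

**Notations.** All correlation matrices are positive definite. We write $\Gamma_\rho$ for the $2\times2$ correlation matrix with coefficient $\rho$. The entrywise power of $\Gamma$ is $\Gamma^{\circ n}$, and its entrywise image by a function $\psi$ is $\psi[\Gamma]$. The cdfs of $\mathcal N(0,1)$ and $\mathcal N_d(0,\Gamma)$ are $\Phi$ and $\Phi_d(\cdot\,;\Gamma)$. The state space $\mathcal X$ is $[0,1]$ or a finite subset of it.

**Definition 2.1 (Pairwise model).** A *pairwise model* assigns a distribution $P_\Gamma$ on $\mathcal X^d$ to every $d\times d$ correlation matrix $\Gamma$, for every $d\ge1$. It must be closed under margins: deleting a variable from $P_\Gamma$ gives the distribution assigned to $\Gamma$ without the corresponding row and column.

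It is a *pairwise copula* if its one-dimensional margin is uniform on $[0,1]$. Its cdf is then denoted by $C_\Gamma$.

Neither continuity in $\Gamma$ nor invariance under reordering of the variables is assumed.

**Definition 2.2 (Range of dependence).** The following conditions are assumed only where stated.

- **(I)** If $\Gamma$ is block diagonal, the blocks are independent under $P_\Gamma$.
- **(M)** As $\rho\uparrow1$, $P_{\Gamma_\rho}$ converges weakly to the distribution of $(X_1,X_1)$.

### 2.2 Latent structure

Let $\mathcal I$ be a countable set in which each element $\iota$ has an integer *degree* $n(\iota)\ge1$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{\mathcal I}$.

**Definition 2.3 (Generative model).** Let $Z$ be a random element, called the *class*. Let $h(z,y;\cdot)$, for $y\in\mathbb R^{\mathcal I}$, be a probability kernel to $\mathcal X$, called the *link*. Data are generated in three steps.

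- Draw $Z$.
- Independently of $Z$, and independently for each $\iota$, draw $(Y_1^\iota,\dots,Y_d^\iota)\sim\mathcal N_d(0,\Gamma^{\circ n(\iota)})$.
- Draw the $X_j$ independently from $h(Z,Y_j;\cdot)$, where $Y_j=(Y_j^\iota)_{\iota\in\mathcal I}$.

This always defines a pairwise model. The converse is proved in Appendix A.

**Theorem 2.4 (Representation).** *Every pairwise model is generated as in Definition 2.3, for some $\mathcal I$, $Z$ and $h$ that do not depend on $d$ or $\Gamma$.*

## 3 Cost of the likelihood

### 3.1 Binary variables

Binary data are a special case of mixed data, so it suffices to prove lower bounds for them. For $B\subset\mathcal X$, the variables $\mathbb 1_B(X_j)$ follow a binary pairwise model, called the *dichotomy* at $B$. A copula with equal Bernoulli margins gives the dichotomy at an interval $[0,u]$.

**Definition 3.1 (Hard model).** A binary pairwise model is *hard* if there are constants $0<\alpha<\beta$ for which the following problem is NP-hard. Given a rational correlation matrix $\Gamma$ and $x\in\{0,1\}^d$, distinguish
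$$P_\Gamma(x)\ge e^{-\alpha d}\qquad\text{from}\qquad P_\Gamma(x)\le e^{-\beta d}.$$

Let $c<(\beta-\alpha)/2$. The likelihood of a hard model cannot be approximated within a factor $e^{cd}$ in polynomial time unless P = NP. The same holds for randomized algorithms unless NP = RP.

**Definition 3.2 (Single index).** A function on $\mathbb R^{\mathcal I}$ is *single-index* if it equals $g(\langle w,y\rangle)$ for $\gamma$-almost every $y$, where $w$ is a unit vector of $\ell^2(\mathcal I)$ and $g$ is nondecreasing.

**Theorem 3.3 (Binary models).** *Take any representation of a binary pairwise model, and write $h(z,y)=h(z,y;\{1\})$. Then $h(z,\cdot)$ is single-index for almost every $z$, or the model is hard.*

The proof occupies Appendices B and C.

### 3.2 Copulas

Let $\Psi$ be the set of power series $\psi(\rho)=\sum_{n\ge1}a_n\rho^n$ with $a_n\ge0$ and $\sum_n a_n=1$.

**Theorem 3.4 (Characterization).** *Consider a pairwise copula that satisfies (M). Suppose that its dichotomy at $[0,u]$ is hard for no rational $u\in(0,1)$. Then there are a random cdf $F_Z$ and a random $\psi_Z\in\Psi$ such that, for all $d$ and $\Gamma$,*
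$$C_\Gamma(u_1,\dots,u_d)=\mathbb E\,\Phi_d\big(\Phi^{-1}(F_Z(u_1)),\dots,\Phi^{-1}(F_Z(u_d));\psi_Z[\Gamma]\big).\tag{1}$$
*If (I) also holds, there is a single $\psi\in\Psi$ such that*
$$C_\Gamma(u_1,\dots,u_d)=\Phi_d\big(\Phi^{-1}(u_1),\dots,\Phi^{-1}(u_d);\psi[\Gamma]\big).\tag{2}$$

Every member of (2) is a Gaussian copula. The function $\psi$ only determines which correlation corresponds to a given coefficient.

**Remark 3.5 (Converse).** The families (2) satisfy (I) and (M). Suppose that $\psi$ is a polynomial with rational coefficients, for instance $\psi(\rho)=\rho$. Log-concave integration [LV06] then gives their rectangle probabilities within a factor $1\pm\varepsilon$, in randomized time polynomial in $1/\varepsilon$ and in the input size.

Since the usual Gaussian copula can be approximated in this way, the remaining question is whether some family has a closed form. We formalize this as the ability to compute many digits quickly.

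**Theorem 3.6 (No closed form).** *Consider a pairwise copula that satisfies (I) and (M). Suppose that an algorithm computes the probability of a rational rectangle under a rational $\Gamma$ within $2^{-N}$, in time polynomial in $N$ and in the input size. Then P = NP.*

Theorems 3.4 and 3.6 are proved in Appendix D.

## 4 Applications

### 4.1 Related models

Theorem 3.3 holds for any representation, so it can be applied directly to the definition of a model.

**Example 4.1 (Chi-square copula).** Here $X_j$ is an increasing function of $|Y_j+a|$, for a fixed $a$. The event $X_j\le u$ is a bounded interval in $Y_j$. The dichotomy is therefore hard for every $u\in(0,1)$.

**Example 4.2 (Gamma frailty).** Take $k$ coordinates of degree one and $h(y)=e^{-\lambda|y|^2}$, with $\lambda>0$. The probability that all variables equal one has the closed form $\det(I+2\lambda\Gamma)^{-k/2}$. The model is nevertheless hard, because $h$ is even and nonconstant.

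**Example 4.3 (Hüsler–Reiss copula).** Let $Z=(\zeta_k)$ be a Poisson process of intensity $e^{-x}dx$. Let $X_j$ be an increasing function of $\max_k(\zeta_k+\sigma Y_j^k)$, with $\sigma>0$ and all degrees equal to one. Given $Z$, the event $X_j\le u$ is an orthant of positive measure, and it is not a half-space. The dichotomy is hard for every $u\in(0,1)$.

**Example 4.4 (Student copula).** This family satisfies (M) but not (I). It has the form (1), with $\psi_Z(\rho)=\rho$ and $Z$ the random scale.

### 4.2 Nominal variables

The model of [MBV14] excludes unordered variables with more than two modalities. A model for such variables would ideally remain tractable when any modalities are merged. Under (I) and (M), this is impossible unless NP = RP.

**Corollary 4.5.** *Consider a pairwise model on a finite set of modalities, each of positive probability, that satisfies (I) and (M). The dichotomy at $\{a\}$ is hard for all modalities $a$, with at most two exceptions.*

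For an ordinal variable under a Gaussian copula, the exceptions are the lowest and highest modalities. The corollary makes no claim about the likelihood before merging.

## 5 Conclusion and future extensions

Consider the copula families that are indexed by all correlation matrices, are closed under margins, and satisfy (I) and (M). Unless NP = RP, only Gaussian ones can have an efficiently approximable discrete likelihood, and none has a closed form in the sense of Theorem 3.6. A tractable non-Gaussian replacement for the components of [MBV14] must give up one of these properties, as vines and factor copulas do.

The hardness results are worst-case statements for a growing number of variables. They leave open the cost of the likelihood at typical observations, and they do not concern composite likelihoods. We also do not claim that every single-index model, or every mixture (1), is tractable. Deciding which ones are is a natural next question.

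## References

[Bár06] A. Bárdossy. Copula-based geostatistical models for groundwater quality parameters. *Water Resources Research*, 42, 2006.

[Bor75] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216, 1975.

[Bor82] C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180:225–234, 1982.

[BRS15] J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. In *FOCS*, 2015. arXiv:1412.4413.

[BW91] G. Brightwell and P. Winkler. Counting linear extensions. *Order*, 8:225–242, 1991.

[ENO24] F. Ebrahimnejad, A. Nagda, and S. Oveis Gharan. On approximability of the permanent of PSD matrices. arXiv:2404.10959, 2024.

[GRSW16] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 12, 2016.

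[HR89] J. Hüsler and R.-D. Reiss. Maxima of normal random vectors: between independence and complete dependence. *Statistics & Probability Letters*, 7:283–286, 1989.

[HS03] R. Henderson and S. Shimakura. A serially correlated gamma frailty model for longitudinal count data. *Biometrika*, 90:355–366, 2003.

[Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[JN91] S. Janson and K. Nowicki. The asymptotic distributions of generalized U-statistics with applications to random graphs. *Probability Theory and Related Fields*, 90:341–375, 1991.

[Joe97] H. Joe. *Multivariate Models and Dependence Concepts*. Chapman & Hall, 1997.

[Kal95] O. Kallenberg. Random arrays and functionals with multivariate rotational symmetries. *Probability Theory and Related Fields*, 103:91–141, 1995.

[Kal05] O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.

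[LV06] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *FOCS*, 2006.

[MBV14] M. Marbac, C. Biernacki, and V. Vandewalle. Model-based clustering of Gaussian copulas for mixed data. arXiv:1405.1299, 2014.

[Mei23] A. Meiburg. Inapproximability of positive semidefinite permanents and quantum state tomography. *Algorithmica*, 85, 2023.

[Nik13] A.K. Nikoloulopoulos. Copula-based models for multivariate discrete response data. In *Copulae in Mathematical and Quantitative Finance*. Springer, 2013.

[NJ15] A.K. Nikoloulopoulos and H. Joe. Factor copula models for item response data. *Psychometrika*, 80:126–150, 2015.

[PCJ12] A. Panagiotelis, C. Czado, and H. Joe. Pair copula constructions for multivariate discrete data. *Journal of the American Statistical Association*, 107:1063–1072, 2012.

[Rud59] W. Rudin. Positive definite sequences and absolutely monotonic functions. *Duke Mathematical Journal*, 26:617–622, 1959.

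[Val79] L.G. Valiant. The complexity of computing the permanent. *Theoretical Computer Science*, 8:189–201, 1979.

## A Proof of the representation

We use three classical theorems.

- *Ryll-Nardzewski* [Kal05, Theorem 1.1]. An infinite random sequence in a Borel space that has the same distribution as all its subsequences is conditionally i.i.d.
- *Schoenberg–Rudin* [Rud59]. If $K:(-1,1)\to\mathbb R$, applied entrywise, preserves positive semidefiniteness in every dimension, then $K$ is a power series with nonnegative coefficients.
- *Aldous–Hoover* [Kal05, Theorem 7.22]. Let $(W_I)$ be an array in a Borel space, indexed by the finite tuples $I$ of distinct integers. If its distribution is invariant under permutations of the integers, then $W_I=f_n\big((\zeta_{I(J)})_{J\subseteq[n]}\big)$ for $I$ of length $n$. Here the $f_n$ are measurable, and the $\zeta$ are i.i.d. uniform variables indexed by finite sets.

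For $0<t<1$, define
$$T_tf(z,y)=\int f\Big(z,\big(t^{n(\iota)}y^\iota+\sqrt{1-t^{2n(\iota)}}\,\tilde y^\iota\big)_\iota\Big)\,\gamma(d\tilde y).$$
By Mehler's formula, $T_t$ multiplies a product of Hermite polynomials of degrees $k_\iota$ by $t^{\sum k_\iota n(\iota)}$. Hence $T_tf\to f$ in $L^2$ as $t\uparrow1$. In this appendix, $u$ ranges over the rationals of $[0,1]$.

**Step 1: an isotropic field.** Let $\mathbb B$ be the set of finitely supported real sequences of Euclidean norm less than one. For $v_1,\dots,v_d\in\mathbb B$, possibly repeated, let $\Gamma(v_1,\dots,v_d)$ have unit diagonal and off-diagonal entries $\langle v_i,v_j\rangle$. This matrix is positive definite.

Fix a total order on $\mathbb B$, and order $\mathbb N\times\mathbb B$ lexicographically. By closure under margins and Kolmogorov's theorem, there are variables $X_{k,v}$ whose increasing finite subfamilies have the distributions $P_{\Gamma(v_1,\dots,v_d)}$.

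For each finite $S\subset\mathbb B$, Ryll-Nardzewski's theorem applies to the sequence $k\mapsto(X_{k,v})_{v\in S}$. So the limits $\xi_u(v)=\lim_N N^{-1}\sum_{k\le N}\mathbb 1\{X_{k,v}\le u\}$ exist almost surely, and
$$\mathbb E\prod_{j=1}^d\xi_{u_j}(v_j)=\mathbb P(X_{j,v_j}\le u_j\ \forall j)=P_{\Gamma(v_1,\dots,v_d)}(X_j\le u_j\ \forall j).\tag{3}$$
This gives all mixed moments of the bounded variables $\xi_u(v)$. Their joint distribution therefore depends only on the inner products of the vectors.

**Step 2: an exchangeable array.** By (3), $\mathbb E\,\xi_u(v)\xi_u(v')=K_u(\langle v,v'\rangle)$ for a function $K_u\le1$. The Schoenberg–Rudin theorem gives $K_u(\rho)=\sum_n a_{u,n}\rho^n$, with $a_{u,n}\ge0$ and $\sum_na_{u,n}\le1$.

Give the symmetric tensors of order $n$ the inner product $a_{u,n}\langle\cdot,\cdot\rangle$, and take the Hilbert sum over $n$, modulo null vectors. The elements $(v^{\otimes n})_n$ span a dense subspace, as one sees by scaling $v$ and polarizing. So there is a linear isometry $W_u$ from this space into $L^2$ with
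$$\xi_u(v)=\sum_nW_u(v^{\otimes n}).$$

For a tuple $I=(i_1,\dots,i_n)$ of distinct integers, let $W_{u,I}$ be the image of the symmetrization of $e_{i_1}\otimes\dots\otimes e_{i_n}$. By Step 1, the array $((W_{u,I})_u)_I$ is exchangeable. Apply the Aldous–Hoover theorem. Put $Z=\zeta_\emptyset$, and write the binary digits of the other $\zeta_S$ as independent signs $\epsilon_{S,l}$, $l\in\mathbb N$.

A *diagram* of order $n$ is a finite set $G$ of pairs $(J,l)$ with $\emptyset\ne J\subseteq[n]$ and $l\in\mathbb N$. We view it as a hypergraph on $[n]$ with coloured edges. The Walsh expansion reads
$$W_{u,I}=\sum_Gc_{u,G}(Z)\,\epsilon_{I,G},\qquad \epsilon_{I,G}=\prod_{(J,l)\in G}\epsilon_{I(J),l}.$$

Suppose that $I$ and $I'$ differ only at position $k$. The isometry gives $\mathbb E\,W_{u,I}W_{u,I'}=0$. This expectation is also the sum of $\mathbb E\,c_{u,G}^2$ over the diagrams with no edge containing $k$. So only *covering* diagrams occur, that is, those in which every vertex lies in an edge.

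**Step 3: a central limit theorem.** Let $v^N$ be obtained from $v$ by repeating each coordinate $N$ times and dividing by $\sqrt N$. This preserves inner products. For a covering diagram $G$ of order $n$, put
$$S_G^N(v)=\sum_Iv^N_{i_1}\cdots v^N_{i_n}\,\epsilon_{I,G}.$$
The entries of $(v^N)^{\otimes n}$ with a repeated index have total squared norm at most $\binom n2/N$. Hence
$$W_u\big((v^N)^{\otimes n}\big)=\sum_Gc_{u,G}(Z)S_G^N(v)+o(1)\quad\text{in }L^2.$$
Tuples with different ranges give orthogonal terms. So the part of this sum over any set $\mathcal G$ of diagrams has second moment at most $n!\sum_{G\in\mathcal G}\mathbb E\,c_{u,G}^2$. The sums over $G$ and $n$ can thus be truncated uniformly in $N$.

Now expand a moment $\mathbb E\prod_aS^N_{G_a}(v_a)$, where $G_a$ has order $n_a$. A term is nonzero only if each sign occurs an even number of times. Since the diagrams are covering, each index used then belongs to at least two tuples. Each term is $O(N^{-\sum n_a/2})$, so only those in which each index belongs to exactly two tuples contribute to the limit.

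In such a term, two factors that share an index share all their edges through it. They therefore share its whole connected component. The limit is thus a sum over the pairings of components belonging to different factors. A pair $\kappa\subset G_a$, $\kappa'\subset G_b$ has weight $\langle v_a,v_b\rangle^{|\kappa|}$ times the number of isomorphisms from $\kappa$ to $\kappa'$, where $|\kappa|$ is the number of vertices.

Let $\mathcal I$ be the set of isomorphism classes of nonempty connected covering diagrams, with their order as degree. Let the $Y^\iota(v)$ be independent centred Gaussian processes with covariances $\langle v,v'\rangle^{n(\iota)}$, independent of $Z$. By Wick's formula [Jan97, Chapter 3], the limits above are the mixed moments of the Wick products
$$S_G(v)=\;:\!\prod_{\kappa}\sqrt{|\mathrm{Aut}\,\kappa|}\;Y^{[\kappa]}(v)\!:\,,$$
where $\kappa$ runs over the components of $G$.

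For connected diagrams these variables are jointly Gaussian, so convergence of moments gives joint convergence in distribution. A general $S_G(v)$ is a polynomial in the $S_\kappa(v)$. The difference between $S_G^N(v)$ and the same polynomial in the $S^N_\kappa(v)$ has second moment tending to zero. So all the $S_G^N(v)$ converge jointly. By Step 1, $(\xi_u(v))_{u,v}$ has the same finite-dimensional distributions as
$$\Big(\sum_n\ \sum_{G\text{ of order }n}c_{u,G}(Z)S_G(v)\Big)_{u,v}.\tag{4}$$

**Step 4: the link.** For a unit vector $w$, the sequence $Y(w)$ has distribution $\gamma$. If $G$ has order $n$, then $S_G(tw)=t^nS_G(w)$. Moreover, $S_G(w)$ is a multiple of a product of Hermite polynomials in $Y(w)$, with $\sum k_\iota n(\iota)=n$.

At $v=tw$, the sum (4) is therefore $\sum_nt^nh_{u,n}(Z,Y(w))$, for orthogonal functions $h_{u,n}$ that do not depend on $w$. Its second moment is at most one for every $t<1$. So $h_u=\sum_nh_{u,n}$ belongs to $L^2$, and (4) equals $T_th_u(Z,Y(w))$.

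Letting $t\uparrow1$ gives $0\le h_u\le h_{u'}\le h_1=1$ almost everywhere, for $u\le u'$. The mean $\mathbb E\,h_u=\mathbb P(X_1\le u)$ is right-continuous in $u$. Hence there is a probability kernel $h$, carried by $\mathcal X$, with $h_u(z,y)=h(z,y;[0,u])$ almost everywhere.

Finally, every correlation matrix is $\Gamma(tw_1,\dots,tw_d)$ for some unit vectors $w_j$ and some $t<1$. By (3),
$$P_\Gamma(X_j\le u_j\ \forall j)=\mathbb E\prod_jT_th_{u_j}(Z,Y(w_j))=\mathbb E\prod_jh_{u_j}(Z,Y_j),$$
with the $Y_j$ of Definition 2.3. This proves Theorem 2.4. □

## B Links that are not single-index

Theorem 3.3 follows from two propositions. Proposition B.2 finds three equally spaced latent points such that the success probability is nearly the same at the outer two and different in the middle. Proposition C.3 uses the outer two points as the values of a Boolean variable.

Write $\mathrm{KL}(p,x)$ for the Kullback–Leibler divergence from Bernoulli($p$) to Bernoulli($x$). For $c\in\ell^2(\mathcal I)$, put $\bar h_z(c)=\int h(z,y+c)\,\gamma(dy)$.

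**Definition B.1 (Fold).** A binary link has a *fold* if there are $\delta,R_0>0$ with the following property. For every $\eta>0$, one can find

- rationals $p,q\in(0,1)$ with $|p-q|\ge\delta$, and
- a vector $b$ with $|b|\le R_0$, supported on finitely many coordinates of degree one,

such that, with positive probability,
$$\mathrm{KL}(p,\bar h_Z(0))<\eta,\qquad \mathrm{KL}(q,\bar h_Z(b))<\eta,\qquad\mathrm{KL}(q,\bar h_Z(-b))<\eta.\tag{5}$$

**Proposition B.2.** *Either $h(z,\cdot)$ is single-index for almost every $z$, or there is a rational $t\in(0,1)$ such that the model $\Gamma\mapsto P_{t^2\mathbf 1\mathbf 1^\top+(1-t^2)\Gamma}$ has a link with a fold.*

*Proof.* Put $f_t=T_th$, which is defined at every point. By the Cameron–Martin formula, $c\mapsto f_t(z,y+c)$ is continuously differentiable on $\ell^2$. It takes the value 0 or 1 only if it is constant. Call a vector *rational* if it has finite support and rational coordinates.

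*Case 1: for all rational $t$ and $b$, the function $\lambda\mapsto f_t(z,y+\lambda b)$ is monotone for almost every $(z,y)$.*

Fix $z$ outside a null set, and fix a rational $t$. Translations by rational vectors preserve $\gamma$-null sets. So, for almost every $y$, the function $\varphi(c)=f_t(z,y+c)$ is monotone on every rational line. By continuity, it is monotone on every line of $\ell^2$.

Each set $\{\varphi<a\}$ is then open and convex, with a convex complement. By the Hahn–Banach theorem, it is empty, the whole space, or a half-space. Nested half-spaces have the same normal. So either $\varphi$ is constant, and we put $w(y)=0$, or it is a nondecreasing function of $\langle w(y),c\rangle$ for a unique unit vector $w(y)$.

The vector $w(y)$ is measurable, being the normalized gradient of $\varphi$ at the first rational point where this gradient is nonzero. It does not change when finitely many coordinates of $y$ change. By Kolmogorov's zero-one law, it is almost surely a constant $w_t$.

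Thus $f_t(z,y+c)=f_t(z,y)$ almost everywhere for each $c\perp w_t$. By the Cameron–Martin formula, $f_t(z,\cdot)$ and its conditional expectation given $\langle w_t,y\rangle$ have the same integral against every $e^{\langle c,y\rangle}$. They are therefore equal, so $f_t(z,y)=g_t(\langle w_t,y\rangle)$. Monotonicity along $w_t$ allows us to take $g_t$ nondecreasing. If $g_t$ is constant, we take for $w_t$ any unit vector.

By Helly's theorem, $g_t$ converges pointwise to some $g$ along a sequence $t\uparrow1$. Then $g(\langle w_t,y\rangle)\to h(z,y)$ in $L^2(\gamma)$. If $g$ is constant, so is $h(z,\cdot)$. Otherwise, the vector $\int y\,g(\langle w_t,y\rangle)\gamma(dy)$ is a fixed positive multiple of $w_t$, and it converges in $\ell^2$. So $w_t$ converges to a unit vector $w$, and $h(z,y)=g(\langle w,y\rangle)$.

*Case 2: for some rational $t$ and $b_0$, the function $\lambda\mapsto f_t(Z,Y+\lambda b_0)$ is not monotone with positive probability, where $Y\sim\gamma$.*

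A continuous nonmonotone function on $\mathbb R$ has a strict superlevel or sublevel set with a bounded component. It takes equal values at the ends of this interval and a different value at its midpoint. By countable additivity, there are $\delta,R_1>0$ such that, on a non-null set, the half-length is less than $R_1$ and the two values differ by more than $\delta$.

Given $\eta$, approximate the midpoint, the half-length and the two values by rationals $\lambda_0$, $r$, $p$ and $q$. One of these countably many choices works with positive probability. Translation by $\lambda_0b_0$ preserves null sets, so we may take $\lambda_0=0$. With positive probability,
$$\mathrm{KL}(p,f_t(Z,Y))<\eta\qquad\text{and}\qquad\mathrm{KL}(q,f_t(Z,Y\pm rb_0))<\eta.$$

It remains to move the fold to coordinates of degree one. Write $(t^2+(1-t^2)\rho)^n=\sum_{k=0}^n\omega_{nk}\rho^k$. Under the matrix $t^2\mathbf 1\mathbf 1^\top+(1-t^2)\Gamma$, the latent variables can be realized as
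$$Y_j^\iota=t^{n}Y^\iota+\sum_{k=1}^{n}\sqrt{\omega_{nk}}\;Y_j^{\iota,k},\qquad n=n(\iota),$$
with independent vectors $(Y_j^{\iota,k})_j\sim\mathcal N_d(0,\Gamma^{\circ k})$. This represents the new model with class $(Z,Y)$ and coordinates $(\iota,k)$ of degree $k$.

Put $b^{\iota,1}=r\,t^{n(\iota)}b_0^\iota/\sqrt{\omega_{n(\iota)1}}$, and $b^{\iota,k}=0$ for $k\ge2$. The new link satisfies $\bar h_{(Z,Y)}(\lambda b)=f_t(Z,Y+\lambda rb_0)$. Since $b_0$ is fixed and $r<R_1$, the norm of $b$ is bounded independently of $\eta$. □

## C Proof of the hardness

### C.1 A hard problem on vectors

We use Smooth Label Cover [GRSW16], as stated in [BRS15, Theorem 2.1]. An instance is a regular graph $(V,E)$ with a map $\pi_{ev}:[L]\to[L']$ for each edge $e$ and each end $v$ of $e$. A labelling $l:V\to[L]$ satisfies $e=vv'$ if $\pi_{ev}(l(v))=\pi_{ev'}(l(v'))$.

For all $\zeta,\chi>0$, there are constants $L,L'$, and a constant $B$ depending only on $\zeta$, with the following property. It is NP-hard to distinguish instances where some labelling satisfies all edges from instances where every labelling satisfies less than a fraction $\zeta$ of them. This holds for instances in which

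- every fibre of every $\pi_{ev}$ has at most $B$ elements, and
- for each vertex $v$, any two distinct labels have the same image for at most a fraction $\chi$ of the edges at $v$.

The construction and decoding in the next lemma follow [GRSW16, BRS15]. We add a balancing argument, which makes the conclusion uniform over the dimension of the image. Norms of matrices and tensors are Euclidean norms of their entries.

**Lemma C.1.** *For all $R\ge1$ and $\varepsilon\in(0,1)$, there are $L\in\mathbb N$ and $\theta>0$ for which the following problem is NP-hard. The input consists of $m=2^L\nu$ rational vectors $a_i$, with $\nu\in\mathbb N$, $|a_i|^2\le L$ and $\sum_ia_ia_i^\top\preceq2^LI$. One must distinguish two cases.*

- *Yes: some vector $a^\star$ with $|a^\star|^2=\nu$ satisfies $\langle a_i,a^\star\rangle\in\{-1,1\}$ for all $i$.*
- *No: for every matrix $A$ with $|A|^2\le R^2\nu$ and every $Q\succeq0$ with $\operatorname{tr}Q\le1$, at least $2\theta m$ indices satisfy $|Aa_i|\le9R$ and $|Q^{1/2}Aa_i|\le\varepsilon$.*

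*Proof. Construction.* Take a Smooth Label Cover instance, with $\zeta$ and $\chi$ chosen below, and put $\nu=|V|$. Let $\Pi$ be the orthogonal projector of $\mathbb R^{V\times[L]}$ onto the solutions of
$$\sum_{l\in\pi_{ev}^{-1}(j)}y_{v,l}=\sum_{l\in\pi_{ev'}^{-1}(j)}y_{v',l}\qquad(e=vv'\in E,\ j\in[L']).\tag{6}$$
It is rational and computable in polynomial time. For $v\in V$ and $\sigma\in\{-1,1\}^L$, put $a_{v,\sigma}=\Pi(e_v\otimes\sigma)$. Then $|a_i|^2\le L$ and $\sum_ia_ia_i^\top=2^L\Pi$. If a labelling satisfies all edges, its indicator vector solves (6) and serves as $a^\star$.

Now suppose that every labelling satisfies less than a fraction $\zeta$ of the edges, and fix $A$ and $Q$. The vectors $y_{v,l}=A\Pi(e_v\otimes e_l)$ satisfy (6). They also satisfy $\sum|y_{v,l}|^2\le R^2\nu$ and $Aa_{v,\sigma}=\sum_l\sigma_ly_{v,l}$.

Let $K=\lceil162R^2/\varepsilon^2\rceil$, and let $J$ be the spectral projector of $Q$ for the eigenvalues above $1/K$. Its rank is at most $K$, and $|Q^{1/2}c|^2\le|Jc|^2+|c|^2/K$. So it suffices to find indices with
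$$|Aa_i|\le9R\qquad\text{and}\qquad|JAa_i|\le\varepsilon/2.\tag{7}$$

*Balancing.* Call a vertex $v$ *bounded* if $\sum_l|y_{v,l}|^2\le8R^2$. At least $7\nu/8$ vertices are bounded. We claim that there is $\tau=\tau(R,\varepsilon)>0$ such that (7) holds for some index $(v,\sigma)$ whenever $v$ is bounded and $\max_l|Jy_{v,l}|\le\tau$.

Fix $\mu>0$. In the range of $J$, cut each shell $2^{-j-1}\tau<|x|\le2^{-j}\tau$, $j\ge0$, into at most $C(K,\mu)$ cells of diameter at most $\mu2^{-j-1}\tau$. Pair the labels whose vectors $Jy_{v,l}$ lie in the same cell, leaving at most one unpaired label per cell. Give opposite random signs to the two labels of each pair, independently across pairs. Give independent random signs to the other labels. Then
$$\mathbb E|Aa_{v,\sigma}|^2\le16R^2,\qquad\mathbb E|JAa_{v,\sigma}|^2\le8\mu^2R^2+\tfrac43C(K,\mu)\tau^2.$$
Choose $\mu$ and then $\tau$ so that the second bound is at most $\varepsilon^2/8$. By Markov's inequality, (7) fails with probability at most $16/81+1/2<1$. This proves the claim.

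*Decoding.* Call a bounded vertex *peaked* if $|Jy_{v,l}|>\tau$ for some $l$. Suppose that at least $3\nu/4$ vertices are peaked. By regularity, at least half of the edges then have two peaked ends. For a peaked vertex $v$, put
$$S_v=\{l:|Jy_{v,l}|\ge\tau/2\},\qquad S'_v=\{l:|Jy_{v,l}|\ge\tau/(4B)\}.$$
Their sizes are at most $s_1=32R^2/\tau^2$ and $s_2=128R^2B^2/\tau^2$. Choose $\zeta=1/(4s_1^2)$, which fixes $B$, and then $\chi=1/(4s_2^2)$.

The map $\pi_{ev}$ fails to be injective on $S'_v$ for at most one eighth of the edges at $v$. So at least a quarter of all edges have two peaked ends and injectivity at both.

On such an edge $vv'$, take $l$ with $|Jy_{v,l}|>\tau$, and apply $J$ to (6) with $j=\pi_{ev}(l)$. The left side has norm at least $3\tau/4$. On the right side, at most one label belongs to $S'_{v'}$, and the others contribute at most $\tau/4$. So some label of $S_{v'}$ has image $j$.

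Independent uniform labels from the sets $S_v$ therefore satisfy an expected fraction at least $\zeta$ of the edges. This is a contradiction. Hence at least $\nu/8$ vertices are bounded and not peaked. Each gives an index satisfying (7), so we can take $\theta=2^{-L-4}$. □

### C.2 Estimates that do not depend on the link

**Lemma C.2.** *Let $h:\mathbb R^r\to[0,1]$ be measurable, $Y\sim\mathcal N_r(0,I)$ and $\bar h(c)=\mathbb E\,h(Y+c)$. Write $Y=U+U'$, where $U$ and $U'$ are independent centred Gaussian vectors with diagonal covariances. Suppose that $\operatorname{Cov}U\preceq\rho^2I$, with $0\le\rho\le2^{-1/2}$. Put $\tilde h(x)=\mathbb E\,h(x+U')$.*

*(a) There is $Q\succeq0$ with $\operatorname{tr}Q\le1$ such that $|\bar h(c)-\bar h(0)|\le|Q^{1/2}c|\,e^{|c|^2/2}$ for all $c$.*

*(b) $\mathbb E\sup_{|c|\le R'}|\tilde h(U+c)-\bar h(c)|\le C(R')\rho$, where $C(R')$ depends only on $R'$.*

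*(c) $\mathbb E\log\tilde h(U+c)\ge(1-\rho^2)^{-1}\log\bar h(c)$ for all $c$.*

*Proof.* (a) The Hermite expansion of $h$ gives
$$\bar h(c)=\sum_j\frac{\langle\nabla^j\bar h(0),c^{\otimes j}\rangle}{j!},\qquad\sum_j\frac{|\nabla^j\bar h(0)|^2}{j!}=\mathbb E\,h(Y)^2\le1.$$
Define $Q$ by $c^\top Qc=\sum_{j\ge1}|\nabla^j\bar h(0)[c]|^2/j!$, where $[c]$ contracts one index with $c$. Its trace is at most one, and the Cauchy–Schwarz inequality gives the bound.

(b) Since $\operatorname{Cov}U'\succeq I/2$, the same expansion at a point $x$ gives $|\nabla^j\tilde h(x)|^2\le2^jj!$. Also, $\mathbb E\,\nabla^j\tilde h(U)=\nabla^j\bar h(0)$. By the Gaussian Poincaré inequality,
$$\mathbb E|\nabla^j\tilde h(U)-\nabla^j\bar h(0)|^2\le\rho^2\,2^{j+1}(j+1)!.$$
Summing the Taylor series gives (b), with $C(R')=\sum_j\sqrt{2^{j+1}(j+1)!}\,R'^j/j!<\infty$.

(c) When $\operatorname{Cov}U=\rho^2I$, reverse hypercontractivity [Bor82] states that, for $\varphi\ge0$,
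$$\mathbb E\log\mathbb E[\varphi(Y)\mid U]\ge(1-\rho^2)^{-1}\log\mathbb E\,\varphi(Y)^{1-\rho^2}.$$
By Jensen's inequality, a smaller covariance only increases the left side. Take $\varphi=h(\cdot+c)$, and use $\varphi^{1-\rho^2}\ge\varphi$. □

### C.3 The reduction

**Proposition C.3.** *A binary pairwise model that has a link with a fold is hard.*

*Proof. Constants.* Take $\delta$ and $R_0$ from the fold. Choose the following, in order.

1. Put $R=\sqrt{R_0^2+8}$, $R'=9R+1$ and $\varepsilon=\delta e^{-R'^2/2}/8$.
2. Take $L$ and $\theta$ from Lemma C.1, and an integer $\Lambda\ge2R^2/(\theta\delta^2)$.
3. Take $p,q,b$ from the fold, for $\eta=1/(6\Lambda)$. Let $\pi_0>0$ be the probability of (5).
4. Take a rational $s>0$ such that $N=\Lambda/(2^Ls^2)$, $pN$ and $qN$ are integers, and so small that
$$s^2L\le\frac1{4\Lambda},\qquad\frac{8C(R')s\sqrt L}{\delta}+\frac{s^2LR^2}{\varepsilon^2}\le\theta,\qquad e^{-1/s^2}\le\min\Big(\pi_0,\frac12\Big).\tag{8}$$

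These constants do not depend on the instance.

*Instance.* Given $a_1,\dots,a_m$ as in Lemma C.1, put $v_i=sa_i$ and $M=mN=\Lambda\nu/s^2$. There are $d=2M$ variables.

- The vector $0$ is attached to $M$ variables, of which $pM$ take the value one.
- Each vector $v_i$ is attached to $N$ variables, of which $qN$ take the value one.

This defines $x$. The off-diagonal entries of $\Gamma$ are the inner products of the attached vectors. So $\Gamma$ is a rational correlation matrix, computable in polynomial time.

*Likelihood.* Fix $Z=z$. Replace $h(z,\cdot)$ by its conditional expectation $h$ given $r$ coordinates that include the support of $b$. This does not change the values in (5), and the likelihood given $z$ converges as these coordinates exhaust $\mathcal I$. So it suffices to prove bounds that do not depend on $r$.

Let $G=(G^\iota)$ consist of tensors of orders $n(\iota)$ with independent standard Gaussian entries. Put $G(v)=(\langle G^\iota,v^{\otimes n(\iota)}\rangle)_\iota$. The latent vector of a variable attached to $v$ is $G(v)$ plus its own independent Gaussian noise.

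Given $G$, the variables are therefore independent. Those attached to $0$ have success probability $\bar h(0)$. Those attached to $v_i$ have success probability $\xi_i=\tilde h_i(G(v_i))$. Here $\tilde h_i$ is the function of Lemma C.2 for $U=G(v_i)$, with $\rho^2=s^2L$.

Let $H$ be the sum of the entropies of Bernoulli($p$) and Bernoulli($q$). The likelihood given $z$ is
$$e^{-MH}\,\mathbb E\,e^{-M\Delta(G)},\qquad\Delta(G)=\mathrm{KL}(p,\bar h(0))+\frac1m\sum_i\mathrm{KL}(q,\xi_i).$$

*Yes case.* Suppose that $z$ satisfies (5). Define $k^\iota=b^\iota a^\star/s$ for $\iota$ of degree one, and $k^\iota=0$ otherwise. Then $|k|^2\le R_0^2\nu/s^2$, and $k(v_i)=\pm b$ for every $i$.

Lemma C.2(c), applied to $h$ and to $1-h$, gives
$$\mathbb E\,\mathrm{KL}\big(q,\tilde h_i(G(v_i)\pm b)\big)\le\frac{\eta+\rho^2\log2}{1-\rho^2}\le2\eta+2\rho^2.$$
Hence $\mathbb E\,\Delta(G+k)\le3\eta+2s^2L\le1/\Lambda$. By a Gaussian change of variables and Jensen's inequality,
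$$\log\mathbb E\,e^{-M\Delta(G)}\ge-\frac{|k|^2}2-M\,\mathbb E\,\Delta(G+k)\ge-\Big(\frac{R_0^2}2+1\Big)\frac\nu{s^2}.\tag{9}$$

*No case.* Let $z$ be arbitrary, and put
$$D_i(G)=\sup_{|c|\le R'}|\tilde h_i(G(v_i)+c)-\bar h(c)|.$$
By Lemma C.2(b), the set $\mathcal S=\{m^{-1}\sum_iD_i\le2C(R')s\sqrt L\}$ has probability at least $1/2$. By Gaussian isoperimetry [Bor75], the $\lambda$-neighbourhood of such a set has probability at least $1-e^{-\lambda^2/2}$. So, outside an event of probability $e^{-R^2\nu/(2s^2)}$,
$$G=G'+k,\qquad G'\in\mathcal S,\qquad|k|^2\le R^2\nu/s^2.$$

Write $k(v_i)=Aa_i+r_i$, where $Aa_i$ collects the coordinates of degree one. Then $|A|^2\le R^2\nu$.

To bound the $r_i$, note that the Gram matrix of the $v_i$ has operator norm at most $s^22^L$. By the Schur product theorem, the Gram matrix of the $v_i^{\otimes n}$ has operator norm at most $(s^2L)^{n-1}s^22^L$. Therefore
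$$\frac1m\sum_i|r_i|^2\le\frac{s^4L\,2^L}m\,|k|^2\le s^2LR^2.$$
By Markov's inequality and (8), all but $\theta m$ indices satisfy $D_i(G')\le\delta/4$ and $|r_i|\le\varepsilon$.

Now apply the No case of Lemma C.1 to $A$ and to the matrix $Q$ of Lemma C.2(a). At least $\theta m$ indices satisfy
$$D_i(G')\le\delta/4,\qquad|k(v_i)|\le R',\qquad|Q^{1/2}k(v_i)|\le2\varepsilon.$$
For each of them,
$$|\xi_i-\bar h(0)|\le\delta/4+2\varepsilon e^{R'^2/2}=\delta/2.$$
Since $|p-q|\ge\delta$, this forces $|p-\bar h(0)|+|q-\xi_i|\ge\delta/2$. Pinsker's inequality then gives $\Delta(G)\ge\theta\delta^2/4$. By the choice of $\Lambda$ and $R$,
$$\mathbb E\,e^{-M\Delta(G)}\le e^{-R^2\nu/(2s^2)}+e^{-M\theta\delta^2/4}\le2\exp\Big(-\Big(\frac{R_0^2}2+4\Big)\frac\nu{s^2}\Big).\tag{10}$$

*Gap.* Integrate the likelihood over $z$, using (9) and (10). The last condition in (8) absorbs the factors $\pi_0$ and 2. Since $\nu/s^2=d/(2\Lambda)$, Definition 3.1 holds with
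$$\alpha=\frac H2+\frac{R_0^2+4}{4\Lambda},\qquad\beta=\frac H2+\frac{R_0^2+6}{4\Lambda}.\qquad\square$$

*Proof of Theorem 3.3.* For rational $t$, the map $\Gamma\mapsto t^2\mathbf 1\mathbf 1^\top+(1-t^2)\Gamma$ preserves rationality and dimension. So hardness of the transformed model implies hardness of the original one. The theorem follows from Propositions B.2 and C.3. □

## D Proofs for copulas and nominal variables

Take a representation from Theorem 2.4, and write $h_B=h(\cdot,\cdot\,;B)$. Here $B$ is an interval $[0,u]$ for a copula, and a single modality for a finite state space. We first note two facts.

*Under (M), $h_B$ is almost everywhere 0 or 1.* Indeed, $\|T_th_B\|_2^2=P_{\Gamma_{t^2}}(B\times B)$. Letting $t\uparrow1$ gives $\mathbb E\,h_B^2=\mathbb E\,h_B$.

*Under (I), the probability of any event given $Z$ is almost surely constant.* Indeed, under a block diagonal matrix with two equal blocks, the blocks are i.i.d. given $Z$. Their independence forces this conditional probability to have variance zero.

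**Proof of Theorem 3.4.** By Theorem 3.3 and the first fact, for almost every $z$ and all rational $u$,
$$h_{[0,u]}(z,y)=\mathbb 1\{\langle w_{z,u},y\rangle\le\Phi^{-1}(F_z(u))\}\quad\gamma\text{-a.e.},$$
where $F_z(u)=\int h_{[0,u]}(z,y)\gamma(dy)$ and $|w_{z,u}|=1$.

These half-spaces are nested. So those with $0<F_z(u)<1$ have a common normal $w_z$. It is measurable in $z$, being a negative multiple of $\int y\,h_{[0,u]}(z,y)\gamma(dy)$. If there is no such $u$, let $w_z$ be a fixed unit vector.

Given $Z=z$, the scores $\langle w_z,Y_j\rangle$ are Gaussian with correlation matrix $\psi_z[\Gamma]$, where
$$\psi_z(\rho)=\sum_\iota(w_z^\iota)^2\rho^{n(\iota)}.$$
This gives (1) at rational points, and everywhere by right-continuity.

Under (I), the second fact with $d=1$ gives $F_z(u)=u$. With $d=2$ and $u_1=u_2=1/2$, it shows that $\frac14+\frac1{2\pi}\arcsin\psi_Z(\rho)$ is almost surely constant for each rational $\rho$. So $\psi_Z$ is almost surely constant, which gives (2). □

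**Proof of Corollary 4.5.** Suppose that three modalities give dichotomies that are not hard. By Theorem 3.3 and the two facts, for almost every $z$ their links are indicators of three almost disjoint half-spaces of positive measure. Two such half-spaces have opposite normals, and three unit vectors cannot be pairwise opposite. □

**Proof of Theorem 3.6.** If a dichotomy at a rational threshold is hard, the algorithm decides the problem of Definition 3.1 with $N=O(d)$, so P = NP. Otherwise, the family has the form (2). We show that the algorithm then counts perfect matchings in polynomial time. This problem is #P-hard [Val79], so again P = NP.

Let $A$ be the adjacency matrix of a graph on $d=2k$ vertices. With $\phi_d$ the Gaussian density, put
$$\Omega(c,\lambda)=\Phi_d(c\mathbf 1;I+\lambda A)=\int_{y\le0}\phi_d(y+c\mathbf 1;I+\lambda A)\,dy.$$
For complex $|\lambda|\le1/(4d)$, the matrix $(I+\lambda A)^{-1}$ is within $1/3$ of $I$ in operator norm. So $\Omega$ is holomorphic for these $\lambda$ and all $c\in\mathbb C$, and
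$$|\Omega(c,\lambda)|\le e^{Cd(1+|c|^2)}\tag{11}$$
for an absolute constant $C$.

The classical identity $\partial\Phi_d/\partial\Gamma_{ij}=\partial_i\partial_j\Phi_d$ shows that the coefficient of $\lambda^k$ in $\Omega$ is
$$\Omega_k(c)=\frac1{k!}\Big(\sum_{i<j}A_{ij}\partial_i\partial_j\Big)^k\prod_i\Phi(c_i)\,\Big|_{c_1=\dots=c_d=c}.$$

The entire function $\Phi$ has a complex zero $c_\star$. Otherwise, since $\Phi(-c)=1-\Phi(c)$, it would omit both 0 and 1, contrary to Picard's theorem. At $c_\star$, only the terms in which every variable is differentiated remain. There are exactly $d$ derivatives, so
$$\Omega_k(c_\star)=\Phi'(c_\star)^d\times\#\{\text{perfect matchings}\}.\tag{12}$$
The derivative $\Phi'$ never vanishes. So Newton's method, from a fixed starting point, gives $N$ digits of $c_\star$ in time polynomial in $N$.

It remains to compute the left side of (12). The algorithm evaluates $\psi$ through
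$$C_{\Gamma_\rho}(\tfrac12,\tfrac12)=\tfrac14+\tfrac1{2\pi}\arcsin\psi(\rho).$$
On $[0,1/2]$, the function $\psi$ is increasing and Lipschitz, and $a\rho^n\le\psi(\rho)\le\rho$ for some fixed $a>0$ and $n$. For $0\le\lambda\le a(8d)^{-n}$, bisection therefore finds a rational $\rho\in[0,1/(8d)]$ with $|\psi(\rho)-\lambda|\le2^{-N}$.

Since $\psi[I+\rho A]=I+\psi(\rho)A$, we can evaluate $\Omega(c,\lambda)$ for these $\lambda$ and for $c\in[0,1]$. It suffices to call the algorithm on $[0,u]^d$, with $u$ a rational approximation of $\Phi(c)$. This gives polynomially many digits in polynomial time.

By (11) and Cauchy's estimates, the coefficient of $c^j\lambda^k$ in $\Omega$ has modulus at most $e^{O(d)}(4d)^k(2|c_\star|)^{-j}$. So $O(d^2)$ terms of the Taylor series give $\Omega_k(c_\star)$ within $|\Phi'(c_\star)|^d/8$.

Each of these coefficients is approximated by a forward divided difference at the origin, with step $2^{-N'}$. By Cauchy's estimates again, the error is at most $2^{-N'+\mathrm{poly}(d)}$, and the computation needs $\mathrm{poly}(d,N')$ digits of the values of $\Omega$. Taking $N'$ polynomial in $d$, we obtain (12) within $|\Phi'(c_\star)|^d/4$. Dividing and rounding gives the number of perfect matchings. □
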